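# Two Angles Suffice: An Elementary Proof of the Quadratic Speedup for Nonlinear Properties of Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wu, Zhou and Yuan showed that $\operatorname{Tr}(\rho^kO)$ can be estimated to error $\epsilon$ with $\mathcal O\big(\sqrt{k\log(\|O\|/\epsilon)}\,\|O\|/\epsilon\big)$ queries to a unitary that prepares a purification of $\rho$. We give a short proof of their theorem that uses no polynomial approximation, no block encoding of $\rho$ and no quantum singular value transformation. The algorithm applies amplitude estimation to two swap tests on logarithmically many copies, and then raises one of the results to a power classically. The analysis consists of one elementary inequality, used twice. The same proof removes the logarithmic factor when $k$ is at least a fixed positive power of $\|O\|/\epsilon$.

---

The quantities $\operatorname{Tr}(\rho^kO)$ determine integer-order entropies and underlie error mitigation by virtual distillation [1, 2]. The generalized swap test [3] measures them at a cost linear in $k$. Zhang, Wu, Zhou and Yuan [4] reduced this dependence to $\sqrt k$ under purified access, and Wang [5] concurrently did so for $O=I$. Both proofs block encode $\rho$, approximate $x^{k-1}$ by a truncated Chebyshev expansion [6], and implement that polynomial by quantum singular value transformation (QSVT) [7]. A Hadamard test and amplitude estimation [8] then read out the result. QSVT can be replaced by a linear combination of quantum walk steps [9, 10], but the block encoding, the expansion and its tail bound remain. This leads to a question: *Can the quadratic speedup be obtained from the swap test itself?*

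In this work we show that it can. Because the eigenvalues of $\rho$ sum to one, at most one of them survives in a high power. Consequently,

$$
\operatorname{Tr}(\rho^kO)\approx(\operatorname{Tr}\rho^m)^{k/m-1}\operatorname{Tr}(\rho^mO)
$$

already for $m$ of order $\log(\|O\|/\epsilon)$. Amplitude estimation returns the angle $\theta$ with $\cos\theta=\operatorname{Tr}\rho^m$, and $\cos^s\theta$ has slope at most $\sqrt s$. This slope is the source of the speedup. The only quantum algorithm we use without proof is textbook phase estimation.

Several ingredients have precedents. The dominance of the largest eigenvalue is the principle behind virtual distillation [1, 2]. Shin, Lee, Lee and Jeong [11] recover high moments from logarithmically many low ones through the Newton–Girard recursion. Their analysis asks for each low moment to accuracy below $\epsilon/k$, which leaves a cost at least linear in $k$ even with amplitude estimation. Evaluating a Lipschitz function of the estimated angle is the idea of Wang's square root amplitude estimation [12]. Our contribution is the two-moment estimator above, its error bound, and the resulting proof.

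**Main results—**The task is that of Ref. [4].

**Definition 1** (Nonlinear Property Estimation). *The input consists of an $n$-qubit state $\rho$, an observable $O$, an integer $k\ge2$ and an accuracy $\epsilon\in(0,1]$. A solution is a number $\widetilde E$ with $|\widetilde E-\operatorname{Tr}(\rho^kO)|\le\epsilon$.*

We also keep the access model of Ref. [4]. The state is given by a unitary $U_\rho$ on an environment $E$ and a system $S$. The observable is given by a unitary $U_O$ on an ancilla $B$ and $S$, which may be controlled and inverted. They satisfy

$$
U_\rho|0\rangle_{ES}=|\rho\rangle_{ES},\qquad \operatorname{Tr}_E|\rho\rangle\langle\rho|=\rho,\qquad \langle0|_BU_O|0\rangle_B=O/\alpha,
$$

where $\|O\|\le\alpha=\mathcal O(\|O\|)$. Every known nonzero $O$ has such a dilation with $\alpha=\|O\|$, and using it costs no queries to $U_\rho$. Logarithms in asymptotic bounds are understood to be at least $1$.

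Both of our estimates come from the following inequality, valid for real $s\ge1$ and $x\in[0,1]$, with $0^0=1$:

$$
s\,x^{s-1}(1-x)\le\int_x^1s\,y^{s-1}\,dy\le1. \tag{1}
$$

Its first consequence is that a high power of a state is close to a multiple of a low power.

**Lemma 1** (High Powers from Low Powers). *For integers $2\le m\le k$, put $r=k/m$ and $t=\operatorname{Tr}\rho^m$. Then*

$$
\big\|t^{r-1}\rho^m-\rho^k\big\|_1\le r^{2-m}.
$$

*Proof.* Let $\lambda$ be the largest eigenvalue of $\rho$. The remaining eigenvalues sum to $1-\lambda$, so

$$
\lambda^m\le t\le\lambda^{m-1},\qquad t-\lambda^m\le(1-\lambda)^m\le(1-\lambda)^{m-1}. \tag{2}
$$

Every eigenvalue $p$ satisfies $p^k=(p^m)^{r-1}p^m\le t^{r-1}p^m$. Hence $t^{r-1}\rho^m-\rho^k$ is positive semidefinite, and its trace norm equals its trace:

$$
\begin{aligned}
t^r-\operatorname{Tr}\rho^k&\le t^r-(\lambda^m)^r\\
&\le r\,t^{r-1}(t-\lambda^m)\\
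&\le r\,\big[\lambda^{r-1}(1-\lambda)\big]^{m-1}\\
&\le r^{2-m}.
\end{aligned}
$$

The last three lines use the mean value theorem, Eq. (2) and Eq. (1), in that order. ∎

Its second consequence is that taking an $s$-th power magnifies an error in the angle by only $\sqrt s$.

**Lemma 2** (Powers of the Cosine). *For real $s\ge1$ and all real $\theta,\theta'$,*

$$
\big||\cos\theta|^s-|\cos\theta'|^s\big|\le\sqrt s\,|\theta-\theta'|.
$$

*Proof.* The function $|\cos\theta|^s$ is continuous. Away from its isolated zeros, its squared derivative is $s^2x^{s-1}(1-x)$ with $x=\cos^2\theta$. By Eq. (1), this is at most $s$. ∎

These two lemmas yield the main theorem of Ref. [4].

**Theorem 1** (Main Result; Theorem 3 of Ref. [4]). *The problem in Definition 1 can be solved with probability at least $8/\pi^2$ by a quantum algorithm that makes*

$$
\mathcal O\Big(\sqrt{k\log(\|O\|/\epsilon)}\;\|O\|/\epsilon\Big)
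$$

*queries to $U_\rho$ and $U_\rho^\dagger$.*

**Quantum Algorithm—**The one subroutine is amplitude estimation applied to a Hadamard test [8, 13]. We state it in terms of the angle that it measures. The End Matter recalls its short derivation from phase estimation.

**Lemma 3** (Amplitude Estimation). *Let $A$ and $V$ be unitaries, let $|\Psi\rangle=A|0\rangle$, and define $\theta\in[0,\pi]$ by $\cos\theta=\operatorname{Re}\langle\Psi|V|\Psi\rangle$. For $\delta\in(0,1]$, one can estimate $\theta$ to error $\delta$ with probability at least $0.95$, using $\mathcal O(1/\delta)$ applications of $A$, $A^\dagger$, controlled-$V$ and controlled-$V^\dagger$.*

We apply it to $|\Psi\rangle=|0\rangle_B|\rho\rangle^{\otimes m}$, which takes $m$ queries to prepare. Let $P_m$ cyclically shift the $m$ system registers, and let $U_O$ act on $B$ and the first of them. For Hermitian $O$, the swap test identities [3] define two angles $\theta,\varphi\in[0,\pi]$:

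$$
\begin{aligned}
\cos\theta&:=\langle\Psi|P_m|\Psi\rangle=\operatorname{Tr}\rho^m,\\
\cos\varphi&:=\langle\Psi|U_OP_m|\Psi\rangle=\operatorname{Tr}(\rho^mO)/\alpha.
\end{aligned} \tag{3}
$$

To check them, expand $\operatorname{Tr}[(O\otimes I)P_m\,\rho^{\otimes m}]$ in an eigenbasis of $\rho$. Only the terms with all $m$ indices equal survive, and they sum to $\operatorname{Tr}(\rho^mO)$.

If $\epsilon\ge\|O\|$, the answer $0$ is correct. Otherwise put $\eta=\epsilon/(3\alpha)<1/3$ and proceed as follows.

1. Let $\ell=2+\lceil\log_2(1/\eta)\rceil$. Take $m=\ell$ if $k\ge2\ell$, and $m=k$ otherwise. Put $r=k/m$.
2. Use Lemma 3 with $V=P_m$ to obtain an estimate $\tilde\theta$ of $\theta$ to error $\eta/\sqrt r$.
3. Use Lemma 3 with $V=U_OP_m$ to obtain an estimate $\tilde\varphi$ of $\varphi$ to error $\eta$.
4. Output

$$
\widetilde E:=\alpha\,|\cos\tilde\theta|^{\,r-1}\cos\tilde\varphi. \tag{4}
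$$

*Proof of Theorem 1.* Step 1 ensures that $2\le m\le2\ell$, and that either $r=1$ or $r\ge2$. With exact angles, Eq. (4) would return

$$
E_0=(\operatorname{Tr}\rho^m)^{r-1}\operatorname{Tr}(\rho^mO).
$$

If $r=1$, this equals $\operatorname{Tr}(\rho^kO)$. If $r\ge2$, then $m=\ell$ and Lemma 1 gives

$$
|E_0-\operatorname{Tr}(\rho^kO)|\le\|O\|\,r^{2-m}\le\alpha\,2^{2-\ell}\le\epsilon/3. \tag{5}
$$

Steps 2 and 3 both succeed with probability at least $0.9>8/\pi^2$. Suppose they do. The factor $|\cos\tilde\theta|^{r-1}$ then has error at most $\eta$: it is constant if $r=1$, and Lemma 2 applies with $s=r-1$ if $r\ge2$. The factor $\cos\tilde\varphi$ also has error at most $\eta$. Both factors and their exact values lie in $[-1,1]$, so

$$
|\widetilde E-E_0|\le2\alpha\eta=2\epsilon/3.
$$

The total error is therefore at most $\epsilon$.

Steps 2 and 3 apply the preparation of $|\Psi\rangle$ or its inverse $\mathcal O(\sqrt r/\eta)$ times. The number of queries is thus

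$$
\mathcal O\big(m\sqrt r/\eta\big)=\mathcal O\big(\sqrt{km}\,\|O\|/\epsilon\big), \tag{6}
$$

and $m\le2\ell=\mathcal O(\log(\|O\|/\epsilon))$. ∎

Ref. [4] also allows non-Hermitian $O$. In that case the argument above estimates the real part of $\operatorname{Tr}(\rho^kO)$, and repeating step 3 with $V=-iU_OP_m$ gives the imaginary part. We run the algorithm with $\epsilon/2$ in place of $\epsilon$. All three estimates succeed with probability at least $0.85>8/\pi^2$.

**Applications—**In Eq. (5) we used only $r\ge2$. For large $k$, Lemma 1 is much stronger, and swap tests on a constant number of copies suffice.

**Corollary 1.** *Fix $c>0$. If $k\ge(\|O\|/\epsilon)^c$, then the bound in Theorem 1 improves to $\mathcal O(\sqrt k\,\|O\|/\epsilon)$, with a constant depending on $c$.*

*Proof.* We change only the choice of $m$ in step 1. Let $m_0=3+\lceil1/c\rceil$. If $k<3m_0^{m_0-2}$, take $m=k$, so that $r=1$. Otherwise take $m=m_0$. Then $r\ge2$ and

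$$
\|O\|\,r^{2-m}\le\frac{m^{m-2}}{k}\cdot\|O\|\,k^{-1/c}\le\frac\epsilon3,
$$

which replaces Eq. (5). In both cases $m$ is bounded in terms of $c$, and Eq. (6) gives the claim. ∎

For $O=I$ and small $\epsilon$, this matches the $\Omega(\sqrt k/\epsilon)$ lower bound of Wang [5], stated there for the Tsallis entropy. It also shows that the factor $\sqrt{\log(\|O\|/\epsilon)}$ in the lower bound of Ref. [4, Theorem 2] cannot hold uniformly in $k$ and $\|O\|/\epsilon$. The $\Omega(\sqrt k)$ bound at fixed accuracy is unaffected.

**Conclusion—**The quadratic speedup for $\operatorname{Tr}(\rho^kO)$ follows from the swap test, amplitude estimation and inequality (1). The two factors under the square root have separate origins. The logarithm counts the copies needed to isolate the largest eigenvalue, and $k$ enters through the slope of a power of the cosine.

The simplification has two costs, neither of which affects Theorem 1. Our circuit holds $m=\mathcal O(\log(\|O\|/\epsilon))$ purifications at once, whereas that of Ref. [4] needs a constant number of such registers. Our argument also relies on $\operatorname{Tr}\rho=1$ and returns only a number, so it does not replace QSVT when a block encoding of a matrix power is itself required.

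## References

1. B. Koczor, Exponential error suppression for near-term quantum devices, *Phys. Rev. X* **11**, 031057 (2021).
2. W. J. Huggins *et al.*, Virtual distillation for quantum error mitigation, *Phys. Rev. X* **11**, 041036 (2021).
3. A. K. Ekert, C. M. Alves, D. K. L. Oi, M. Horodecki, P. Horodecki and L. C. Kwek, Direct estimations of linear and nonlinear functionals of a quantum state, *Phys. Rev. Lett.* **88**, 217901 (2002).
4. Y. Zhang, Y. Wu, Y. Zhou and X. Yuan, Measuring less to learn more: Quadratic speedup in learning nonlinear properties of quantum density matrices, arXiv:2509.01571 (2025).
5. Q. Wang, Information-theoretic lower bounds for approximating monomials via optimal quantum Tsallis entropy estimation, arXiv:2509.03496 (2025).
6. S. Sachdeva and N. K. Vishnoi, Faster algorithms via approximation theory, *Found. Trends Theor. Comput. Sci.* **9**, 125–210 (2014).
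7. A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond: Exponential improvements for quantum matrix arithmetics, *Proc. 51st STOC*, 193–204 (2019).
8. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, arXiv:quant-ph/0005055 (2000).
9. S. Apers and A. Sarlette, Quantum fast-forwarding: Markov chains and graph property testing, arXiv:1804.02321 (2018).
10. G. González, R. Trivedi and J. I. Cirac, Quantum algorithms for powering stable Hermitian matrices, arXiv:2103.08329 (2021).
11. M. Shin, J. Lee, S. Lee and K. Jeong, Resource-efficient algorithm for estimating the trace of quantum state powers, *Quantum* **9**, 1832 (2025).
12. Q. Wang, Optimal trace distance and fidelity estimations for pure quantum states, *IEEE Trans. Inf. Theory* (2024), arXiv:2408.16655.
13. E. Knill, G. Ortiz and R. D. Somma, Optimal quantum measurements of expectation values of observables, *Phys. Rev. A* **75**, 012328 (2007).
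14. M. A. Nielsen and I. L. Chuang, *Quantum Computation and Quantum Information* (Cambridge University Press, 2000), Sec. 5.2.

## End Matter

### Proof of Lemma 3

The argument is the standard one [8, 13]. We use phase estimation in the following form [14]. Given an eigenvector of a unitary $G$ with eigenvalue $e^{i\omega}$, it applies controlled-$G$ a total of $\mathcal O(1/\delta)$ times and returns $\omega$ to error $\delta$ modulo $2\pi$, with probability at least $0.95$. On a superposition of orthogonal eigenvectors, its output distribution is the corresponding mixture.

*Proof.* Add one qubit and set

$$
|a\rangle=|+\rangle|\Psi\rangle,\qquad W=|1\rangle\langle0|\otimes V+|0\rangle\langle1|\otimes V^\dagger,\qquad G=(2|a\rangle\langle a|-I)\,W.
$$

The operator $W$ is a Hermitian unitary with $\langle a|W|a\rangle=\cos\theta$. Hence

$$
G|a\rangle=2\cos\theta\,|a\rangle-W|a\rangle,\qquad G^\dagger|a\rangle=W|a\rangle.
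$$

Adding these gives $(G+G^\dagger)|a\rangle=2\cos\theta\,|a\rangle$. Thus $|a\rangle$ lies in the span of the eigenvectors of $G$ with eigenvalues $e^{\pm i\theta}$. Run phase estimation on $|a\rangle$, reduce the result to $[-\pi,\pi]$, and take its absolute value. This number is within $\delta$ of $\theta$ with probability at least $0.95$.

Finally, with $H$ the Hadamard gate,

$$
2|a\rangle\langle a|-I=(H\otimes A)\,(2|0\rangle\langle0|-I)\,(H\otimes A)^\dagger,
$$

and only the middle factor needs a control. Each controlled-$G$ therefore uses $A$, $A^\dagger$, controlled-$V$ and controlled-$V^\dagger$ once each. ∎
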